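# Two Limits to Approximating the Mode by Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mode is neither elicitable nor identifiable, but for unimodal densities on the line it is a limit of functionals that are both. Dimitriadis, Patton and Schmidt use this fact to test the rationality of mode forecasts at a rate approaching $T^{2/7}$. We prove two limits to this approach.

First, consider smooth, compactly supported densities with convex upper level sets in dimension $d\ge2$. On this class the mode is not a pointwise limit of continuous functionals that are nondegenerate solutions of $d$ smooth moment conditions, such as the first-order conditions of a loss. Nor is it a limit, uniformly on compact families, of identifiable functionals of any kind.

Second, on the line, consider moment functions with at most one root for each smooth unimodal density, applied to independent data and a constant forecast. For all but countably many forecast values, a bound on the drift of the test statistic under the null implies a bound, along a subsequence, on its drift under $T^{-2/7}$ alternatives. This holds even for infinitely smooth densities. For symmetric errors the biweight kernel attains the bound and the Gaussian kernel is within 6% of it.

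**J.E.L. Codes:** C12, C14, C53

## 1 Introduction

A forecaster who is asked for a single number may well report the outcome she considers most likely. Asked about inflation and growth together, she may report her most likely scenario. Such forecasts are awkward to evaluate. For continuous outcomes no loss function is minimized by the mode (Heinrich, 2014), and no finite set of auxiliary identifiable statistics repairs this (Dearborn and Frongillo, 2020). Losses and moment conditions for the mode fail to exist even for densities with a single local maximum (Heinrich-Mertsching and Fissler, 2021).

Dimitriadis, Patton and Schmidt (2019), henceforth DPS, found a way around these results. They call a functional *asymptotically elicitable* (or *identifiable*) if it is a limit of elicitable (or identifiable) functionals. On the line, smoothing a unimodal density with a log-concave kernel preserves unimodality (Ibragimov, 1956). With a Gaussian kernel, the peak of the smoothed density is the only root of a moment condition, and it tends to the mode as the bandwidth shrinks. DPS turn this moment condition into a rationality test whose rate approaches $T^{2/7}$. They set aside higher-order kernels, which would be faster, because such kernels are not log-concave.

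Their definition allows much more than kernel smoothing. A moment function may depend on the forecast and the outcome in any way, and may put weight on outcomes far from the forecast. We ask whether this freedom extends the method to joint forecasts, or makes it faster.

Our main result concerns joint forecasts. In dimension $d\ge2$, take the smooth, compactly supported densities with convex upper level sets and a single, nondegenerate peak. Any continuous functional on this class that is a nondegenerate solution of $d$ smooth moment conditions stays a fixed average distance from the mode. The average is over one finite-dimensional family of log-concave densities, chosen in advance. The moment conditions may have other roots, so the result covers loss minimization too. For identifiable functionals we obtain a worst-case bound with no continuity or smoothness assumption.

Our second result concerns speed on the line. We show that the rate $T^{2/7}$ follows from the single requirement that a unimodal density should not produce two roots, and we find the best constant. The bound applies to the drift of the test statistic, at all but countably many forecast values.

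Our work is related to the literature on smoothing and unimodality. In several dimensions, convolution can destroy convexity of level sets (Sherman, 1955), and Gaussian smoothing can create peaks (Lifshitz and Pizer, 1990; Améndola et al., 2020). Those examples defeat particular smoothers, whereas we must rule out moment functions of unknown form. The impossibility results cited above do treat arbitrary functions, but they concern the exact mode and hold on the line, where approximation succeeds.

The second result is related to work on optimal mode estimation. The minimax rate is $T^{2/7}$ under three derivatives (Romano, 1988), while higher-order kernels do better for smoother densities (Eddy, 1980). The optimality of the biweight among nonnegative kernels is classical (Eddy, 1980; Müller, 1984), as is the principle that positive operators cannot exploit extra smoothness (Korovkin, 1960). We assume neither a kernel form nor positivity.

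Section 2 treats several dimensions, Section 3 treats local power, and Section 4 concludes. The supplementary material contains the proofs.

## 2 Approximating the Mode in Several Dimensions

### 2.1 Unimodal Densities and Moment Conditions

Let $\mathcal D=C_c^\infty(\mathbb R^d)$. A sequence converges in $\mathcal D$ if its supports lie in one compact set and all derivatives converge uniformly.

**Definition 2.1.** The class $\mathcal Q_d$ consists of the probability densities $f\in\mathcal D$ with convex upper level sets and exactly one critical point in $\{f>0\}$, at which the Hessian is negative definite. That point is $\operatorname{Mode}(f)$. The log-concave members form the class $\mathcal L_d$.

We identify a density with its positive multiples. The class excludes heavy tails, kinks and flat stretches. Our negative results pass to every larger class by restriction.

A *moment function* is a map $V:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $V(x,\cdot)$ locally integrable for each forecast $x$. We write $\bar V(x,f)=\int V(x,y)f(y)\,dy$.

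**Definition 2.2.** Let $\mathcal P\subset\mathcal Q_d$ and $\Gamma:\mathcal P\to\mathbb R^d$.

(a) $\Gamma$ is *identifiable* if some moment function satisfies $\bar V(x,f)=0\iff x=\Gamma(f)$ for all $f\in\mathcal P$.

(b) $\Gamma$ is *regular* if it is continuous under convergence in $\mathcal D$ and some moment function has the following property. For every $f\in\mathcal P$, the map $\bar V(\cdot,f)$ is continuously differentiable, vanishes at $\Gamma(f)$, and has a nonsingular Jacobian there.

Part (b) is the usual rank condition for the method of moments, and it permits further roots. Taking $V=\nabla_xL$, it covers any continuous minimizer of a twice continuously differentiable expected loss, provided the Hessian at the minimizer is positive definite and the gradient can be taken under the integral. The mean and the vector of medians are regular on $\mathcal Q_d$.

### 2.2 The Generalized Modal Midpoint

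Let $K_\delta$ be the $N(0,\delta^2I)$ density. The generalized modal midpoint of DPS is $\Gamma_\delta(f)=\arg\max K_\delta*f$. The next proposition collects what standard arguments give. Its first case is essentially Theorem 2.4 of DPS.

**Proposition 2.3.** *On $\mathcal Q_1$, and on $\mathcal L_d$ for every $d$, the functional $\Gamma_\delta$ is identifiable and regular. It converges to the mode as $\delta\to0$, uniformly on compact families.*

### 2.3 An Impossibility Result

**Theorem 2.4.** *Let $d\ge2$. There are a compact family $\mathcal C\subset\mathcal L_d$ with finite-dimensional span, a probability measure $\pi$ on $\mathcal C$, and a constant $c_d>0$ such that:*

*(a) every regular functional $\Gamma$ on $\mathcal Q_d$ satisfies*
$$\int_{\mathcal C}\min\{1,|\Gamma(f)-\operatorname{Mode}(f)|\}\,\pi(df)\ge c_d;$$

*(b) every identifiable functional $\Gamma$ on $\mathcal Q_d$ satisfies*
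$$\sup_{f\in\mathcal C}|\Gamma(f)-\operatorname{Mode}(f)|\ge c_d.$$

Dominated convergence gives the following consequence.

**Corollary 2.5.** *For $d\ge2$, no sequence of regular functionals on $\mathcal Q_d$ converges pointwise to the mode, and no sequence of identifiable functionals on $\mathcal Q_d$ converges to it uniformly on compact families.*

Thus the multivariate mode is neither asymptotically elicitable nor asymptotically identifiable through regular functionals. By Proposition 2.3, the family $\mathcal C$ poses no difficulty on its own. The error on $\mathcal C$ is the cost of being well behaved on the rest of $\mathcal Q_d$.

The idea of the proof is as follows. If $\Gamma$ is close to the mode, its moment conditions at a suitable forecast $x$ act almost like the gradient of the density at $x$. They may also respond slightly to distant outcomes. Surround $x$ with a ring of small regions. A flat-topped unimodal density can be perturbed freely in any one region while all the others stay on its flat top, and those others still surround $x$. The response to the most influential region can then be cancelled by tilting the top toward another region and raising a peak there. For the resulting density, $\Gamma$ would have to be both at $x$ and near the new peak.

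The moment conditions must therefore ignore distant outcomes. But then the mode can slide far away along a thin ridge without being noticed. Neither step works on the line, where a ring has only two points and a ridge cannot be thin.

**Remark 2.6.** Elicitability needs some regularity condition, because of a coding device noted by Frongillo and Kash (2021). Take an injection $\iota:\mathcal Q_d\to(0,1)^d$. The report $\delta\lfloor\operatorname{Mode}(f)/\delta\rfloor+\delta\iota(f)$ tends to the mode and determines $f$. It is elicited by the loss $\int g_x^2-2g_x(y)$, where $g_x$ is the density encoded by $x$, or zero if there is none.

**Remark 2.7.** The theorem does not rule out consistent estimators or tests for a multivariate mode. The set of maximizers of $K_\delta*f$ still shrinks to the mode for each fixed $f$. What fails is the existence of accurate approximating functionals that are regular, or identifiable, on the whole unimodal class.

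## 3 The Local Power of Mode Rationality Tests

Now let $d=1$. Call a moment function *single-rooted* if, for every $f\in\mathcal Q_1$, the map $\bar V(\cdot,f)$ has at most one zero in $\{f>0\}$. This holds for every strict identification function on the strongly unimodal class of DPS, whichever functional it identifies. No continuity in $x$ is required.

Fix a smooth unimodal density $f_0$ with mode zero, such that $f_0>0$ and $f_0''<0$ on $[-\ell,\ell]$, and put $I=(-\ell,\ell)$. Let $\mathcal E$ be the set of $\eta\in C_c^\infty(I)$ with $(f_0+\eta)''<0$ on $I$. For $\eta\in\mathcal E$ the density $f_\eta\propto f_0+\eta$ is smooth and unimodal, and its mode is zero exactly when $\eta'(0)=0$.

Suppose the forecast is a constant $x$ and the errors $Y_t-x$, $t=1,\dots,T$, are independent with density $f_\eta$. With moment function $V_T$ and a constant instrument, the DPS statistic is $(\sum_tV_T(x,Y_t))^2/\sum_tV_T(x,Y_t)^2$. Its *drift* is
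$$\lambda_T(x,\eta)=\frac{\sqrt T\;\mathbb E[V_T(x,Y_1)]}{\sqrt{\mathbb E[V_T(x,Y_1)^2]}}.$$
Under a Lindeberg condition, $\lambda_T\to\lambda$ gives a noncentral $\chi^2_1(\lambda^2)$ limit. The drift therefore measures size distortion under the null and power under alternatives.

Fix $M>0$ and define the worst null drift near $f_0$ by
$$\Delta(x)=\lim_{s\downarrow0}\ \sup\Big\{\limsup_{T\to\infty}|\lambda_T(x,\eta)|:\ \eta\in\mathcal E,\ \eta'(0)=0,\ \|\eta'''\|_\infty\le M,\ \|\eta\|_\infty\le s\Big\}.$$
We set $\Delta(x)=\infty$ unless the second moments under $f_0$ are positive and finite.

**Theorem 3.1.** *Let $B\ge0$, $\kappa=15/7^{5/2}$ and*
$$c_*=(2B/M)^{3/7}\,(\kappa f_0(0))^{-2/7}.$$

*(a) Let $(V_T)$ be single-rooted moment functions. For all but countably many $x$ with $\Delta(x)\le B$, and for every $\varphi\in C_c^\infty(I)$,*
$$\liminf_{T\to\infty}\big|\lambda_T(x,T^{-2/7}\varphi)-\lambda_T(x,0)\big|\le c_*|\varphi'(0)|. \tag{3.1}$$

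*(b) Let $B>0$, $f_0'''(0)=0$ and $K(u)=\frac{15}{16}(1-u^2)_+^2$. For a suitable $\delta_T\propto T^{-1/7}$, the functions $V_T(x,y)=K'((x-y)/\delta_T)$ are single-rooted, and at every $x$ they satisfy $\Delta(x)\le B$ and attain equality in (3.1). The same holds for the Gaussian kernel with $1/(4\sqrt\pi)$ in place of $\kappa$.*

The case $B=0$ says that a statistic with no drift under the null also has none, along a subsequence, against alternatives of order $T^{-2/7}$. This holds although all the densities are infinitely smooth. In the setting of part (b), the best single-rooted moment function improves on the Gaussian drift by the factor $(4\sqrt\pi\kappa)^{-2/7}\approx1.058$. So small a gain is consistent with the simulations of DPS, in which the biweight kernel brings no visible improvement.

**Remark 3.2.** Exceptional forecast values can occur. Let $K$ be a smooth, compactly supported fourth-order kernel and $\delta_T=T^{-1/9}$. The function $V_T(x,y)=K'(-y/\delta_T)-x$ is single-rooted. At $x=0$ its null drift is $O(T^{-1/9})$, while its drift in (3.1) is of order $T^{1/21}$ when $\varphi'(0)\ne0$. The bound must therefore come from comparing different forecast values.

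## 4 Conclusion

Asymptotic identifiability gives the mode of a scalar unimodal variable a well-behaved approximation. We have shown that there is no regular counterpart for smooth unimodal densities in higher dimensions, although there is one for log-concave densities. On the line, uniqueness of the root already forces the rate obtained by DPS, in the sense of Theorem 3.1, and their kernel is nearly optimal.

Our proof does not give a numerical value for $c_d$. It also leaves open whether Theorem 2.4 holds for classes containing only everywhere positive densities, and whether a fixed number of auxiliary forecasts would restore approximability.

# Supplementary Material

Section S.1 proves the results of the paper, using lemmas proved in Section S.2.

## S.1 Proofs

### Proof of Proposition 2.3

Put $u=K_\delta*f$ and $V(x,y)=\nabla K_\delta(x-y)$, so that $\bar V(\cdot,f)=\nabla u$. The function $u$ vanishes at infinity and so attains its maximum.

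Let $f\in\mathcal Q_1$ have mode $m$, and put $k=\log K_\delta$. If $u'(x)=\int K_\delta(x-y)f'(y)\,dy=0$, then
$$u''(x)=\int\big[k'(x-y)-k'(x-m)\big]K_\delta(x-y)f'(y)\,dy<0, \tag{S.1}$$
because $k'$ is strictly decreasing. Hence $u$ has exactly one critical point, and it is nondegenerate.

For $f\in\mathcal L_d$ we have $\nabla^2\log u(x)=\delta^{-4}\operatorname{Cov}(Y)-\delta^{-2}I$, where $Y$ has density proportional to $f(y)K_\delta(x-y)$. The Brascamp–Lieb (1976) variance inequality gives
$$\operatorname{Cov}(Y)\preceq\mathbb E\big[(\delta^{-2}I-\nabla^2\log f(Y))^{-1}\big]\prec\delta^2I.$$
The last step is strict because $\nabla^2\log f\prec0$ near the mode. Again $u$ has one critical point, and it is nondegenerate.

If $f_n\to f$, then $K_\delta*f_n\to K_\delta*f$ uniformly, and $K_{\delta_n}*f_n\to f$ uniformly when $\delta_n\to0$. Both limits have a unique maximizer and vanish at infinity. This gives continuity and the stated convergence. ∎

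### Proof of Theorem 2.4

**Step 1: Construction.** Let $\theta(s)=se^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. This function is smooth and convex, with $\theta'>0$ on $(0,\infty)$. The bump $\psi(y)=\theta(1-|y|^2)$ belongs to $\mathcal L_d$.

Let $D=\{|y|\le10\}$. Take a log-concave $G\in\mathcal D$ with $0\le G\le1$ that equals one on $\{|y|\le9\}$ and is positive exactly on $\{|y|<10\}$. Convolving the indicator of a ball with a rescaled $\psi$ gives such a function (Prékopa, 1973).

Set $p_0=0$. Since $d\ge2$, there are distinct unit vectors $p_1,\dots,p_N$ such that
$$\text{every unit vector } e \text{ has } e\cdot p_j\ge\tfrac12\text{ for at least two indices } j. \tag{S.2}$$
For $j\ge1$, choose a basis $e_{j1},\dots,e_{jd}$ with $e_{jl}\cdot p_j=1$, in which every nonzero $e$ with $e\cdot p_j\ge|e|/5$ has strictly positive coordinates. The vertices of a large simplex in the hyperplane $\{e:e\cdot p_j=1\}$ will do. Let $E_j$ be the matrix with these columns.

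For $j\ge1$, let $B_j$ be the closed ball of radius $r<1/2$ about $p_j$. Take $r$ so small that $e_{jl}\cdot y\ge1/2$ on $B_j$, and that for each $i\ge1$ some ball $\{|y+p_i|\le R_i\}$ misses $B_i$ but contains $0$ and every other $B_j$. This is possible because $|p_j+p_i|<2$ for $j\ne i$. Define three kinds of functions.

* *Plateaus.* Put $g_i(y)=C-\theta(|y+p_i|^2-R_i^2)$, with $C$ so large that $g_i\ge3$ on $D$. This function is concave, is constant on each $B_j$ with $j\ne i$, has zero gradient at $0$, and has negative definite Hessian on $B_i$.
* *Ramps.* Put $\rho_{jl}(y)=-\theta(\frac12-e_{jl}\cdot y)/\theta'(\frac12)$. This function is concave, vanishes on $B_j$, and has gradient $e_{jl}$ at $0$.
* *Peaks.* Put $\psi_j(y)=\psi((y-p_j)/r)$. Its Hessian is negative definite on a smaller closed ball $B_j'$ about $p_j$. Take $\zeta_{j1},\dots,\zeta_{jd}\in\mathcal D$, supported in the interior of $B_j'$, whose gradients at $p_j$ are the standard basis vectors.

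Let $U$ be the span of the $g_i$, $\rho_{jl}$, $\psi_j$, $\zeta_{jl}$ and the polynomials of degree at most two. Give $U$ any Euclidean norm.

We use two kinds of convex cones of smooth functions that are positive on $D$. The cone $\mathcal K$ contains those with negative definite Hessian on $D$. For $j\ge1$, the cone $\mathcal K_j$ contains those that

* have negative definite Hessian on $B_j'$ and on $D\setminus\operatorname{int}B_j$, and
* on $B_j\setminus\operatorname{int}B_j'$ depend only on $|y-p_j|$, with strictly negative radial derivative.

By Lemma S.2, $G\mathcal K\subset\mathcal L_d$ and $G\mathcal K_j\subset\mathcal Q_d$.

For $0\le j\le N$ put $q_j(y)=200-|y-p_j|^2$. Let $O\subset U$ be an open ball about $0$, so small that for $w\in\bar O$ each $q_j+w$ lies in $\mathcal K$ and has its maximum over $D$ in $\{|y|<9\}$. Put $\psi_*(y)=\psi(y-5p_1)$.

The family $\mathcal C$ consists of $\psi_*$ and all $G(q_j+w)$ with $w\in\bar O$, normalized to be densities. The measure $\pi$ is the equal mixture of a point mass at $\psi_*$ and the $N+1$ laws obtained by drawing $w$ uniformly from $O$.

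**Step 2: Reduction to a local moment function.** If the theorem fails, there is either a sequence of regular functionals $\Gamma_n$ for which the integral in (a) tends to zero, or a sequence of identifiable functionals for which the supremum in (b) does. Call either an *approximating sequence*, and let $V_n$ be its moment functions. In both cases
$$\Gamma_n(\psi_*)\to5p_1. \tag{S.3}$$

Along a subsequence, Lemmas S.3 and S.4 give points $x_0=x_{0,n}\to0$ and invertible matrices $M_0=M_{0,n}$ with the following properties. The function $V_n(x_0,\cdot)$ vanishes almost everywhere on $\Omega=\{2<|y|<10\}$. The map
$$Au=M_0\int_{|y|\le2}V_n(x_0,y)u(y)\,dy$$
satisfies $A1=0$, $A(a\cdot y)=a$ for $a\in\mathbb R^d$, and $Au\to\nabla u(0)$ for $u\in U$. Finally, $u\in\mathcal K$ and $Au=0$ imply $\Gamma_n(Gu)=x_0$.

For each large $n$, we will join such a density $Gu$ to $\psi_*$ by a continuous path in $\mathcal Q_d$, with supports in $D$, along which $Af=0$. Then $\bar V_n(x_0,f)=0$ along the path, and Lemma S.1 gives $\Gamma_n(\psi_*)=x_0$. This contradicts (S.3).

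**Step 3: A ridge that satisfies the moment conditions.** For a unit vector $\omega$ put $Q_\omega(y)=|y|^2-(\omega\cdot y)^2$. Fix $n$ so large that $|AQ_\omega|$ and $|A((\omega\cdot y)^2)|$ are below $1/100$ for every $\omega$.

The continuous function $\omega\mapsto\omega\cdot AQ_\omega$ is odd and the sphere is connected, so this function vanishes at some $\omega$. Write $y=t\omega+z$ with $z\perp\omega$, and put $z_0=AQ_\omega/2$. Then $z_0\perp\omega$, and
$$A(|z-z_0|^2)=AQ_\omega-2z_0=0.$$
Define
$$g_{\sigma,a}(y)=200-|z-z_0|^2-\sigma t^2+a\cdot y.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[200-\nu,\infty)$ and to zero on $(-\infty,200-2\nu]$. The function $\chi(g_{0,0})$ is supported in the tube $\{|z-z_0|^2\le2\nu\}$, which shrinks to a null set as $\nu\downarrow0$. By local integrability we can fix $\nu\in(0,1)$ with $|A(t\chi(g_{0,0}))|<1/100$.

**Step 4: Sliding the mode along the ridge.** For small $(\sigma,\tau,a)$, define $f=f_{\sigma,\tau,a}$ implicitly by
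$$f=G\cdot\big(g_{\sigma,a}+\tau t\,\chi(f)\big).$$
For small $\tau$ and every $y$, the map $s\mapsto s-\tau tG(y)\chi(s)$ is an increasing diffeomorphism of $\mathbb R$ that fixes zero. So $f$ is well defined, is smooth in $y$ and the parameters, and is positive exactly on $\{|y|<10\}$.

We claim that $f\in\mathcal Q_d$ when $\sigma>0$. For $s>0$ the function $F_s=G\cdot(g_{\sigma,a}+\tau\chi(s)t)$ lies in $G\mathcal K$, and $\{f\ge s\}=\{F_s\ge s\}$. Thus the upper level sets are convex. Also,
$$\big(1-\tau tG(y)\chi'(s)\big)\nabla f(y)=\nabla F_s(y)\qquad\text{at } s=f(y).$$
A critical point $y$ with $s=f(y)>0$ is therefore the mode of $F_s$. Since $F_s(y)=s$, we get $\{f\ge s\}=\{y\}$, so $y$ is the unique maximizer of $f$. The Hessian of $f$ there is a positive multiple of that of $F_s$. This proves the claim.

The smooth map $(\sigma,\tau,a)\mapsto Af_{\sigma,\tau,a}$ vanishes at the origin. Its partial derivatives there are $-A(t^2)$, $A(t\chi(g_{0,0}))$ and the identity matrix. The implicit function theorem gives a smooth $a(\sigma,\tau)$ near the origin with
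$$Af_{\sigma,\tau,a(\sigma,\tau)}=0,\qquad|a(\sigma,\tau)|\le(|\sigma|+|\tau|)/50.$$
Fix a small $\sigma>0$ and let $\tau$ run from $0$ to $8\sigma$. This is the first part of the path, and it starts in $G\mathcal K$.

At its end, the quadratic $g_{\sigma,a}+8\sigma t$ is maximized at the point $y^*$ with coordinates
$$t^*=4+\frac{a\cdot\omega}{2\sigma},\qquad z^*=z_0+\frac{a-(a\cdot\omega)\omega}{2}.$$
Since $|a|\le9\sigma/50$, we have $3<|y^*|<5$. The maximum is at least the value $200+a\cdot z_0$ at $z_0$, which exceeds $200-\nu$ for small $\sigma$. Hence $f$ equals this quadratic near $y^*$, and $y^*$ is its mode.

**Step 5: Completing the path.** Let $f$ be the endpoint just obtained. For small $\varepsilon>0$, the function
$$h=\theta\big(1-(f(y^*)-f)/\varepsilon\big)$$
has the form $\psi(L(y-y^*))$ with $L$ positive definite, and is supported in $\Omega$. For $0\le s<1$, the mixture $(1-s)f+sh$ is a smooth transform of $f$ that fixes zero and has positive derivative. So the segment from $f$ to $h$ lies in $\mathcal Q_d$, and $A$ vanishes on it.

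Finally, $\Omega$ is connected. We can therefore deform $h$ into $\psi_*$ through functions $\psi(L(y-b))$ supported in $\Omega$, by shrinking the support to a small ball, moving it, and expanding it. This completes the path and the proof. ∎

### Proof of Theorem 3.1

**Step 1: Normalization.** Let $\Delta(x)\le B$. Rescale $V_T(x,\cdot)$ to a function $v_x$ with $\int v_x(y)^2f_0(y-x)\,dy=1$. For $\eta\in C_c^\infty(x+I)$ put $\Lambda_x\eta=\sqrt T\int v_x\eta$. For $\eta\in\mathcal E$,
$$\lambda_T(x,\eta)=\frac{\lambda_T(x,0)+\Lambda_x[\eta(\cdot-x)]}{D_T},\qquad|D_T-1|\le\sup_I|\eta/f_0|.$$
Apply this to both $\eta$ and $-\eta$. For each $\varepsilon>0$ we obtain
$$\limsup_T|\Lambda_x\eta|<B+\varepsilon \tag{S.4}$$
whenever $\eta'(x)=0$, $\|\eta'''\|_\infty\le M$ and $\|\eta\|_{C^2}$ is small enough.

By scaling, $\Lambda_x\eta=O(1)$ for each fixed $\eta$ with $\eta'(x)=0$. Hence there are numbers $c_T(x)$ such that, for every fixed $\eta$,
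$$T^{-2/7}\Lambda_x\eta=c_T(x)\eta'(x)+o(1). \tag{S.5}$$
Changing the sign of $v_x$ if needed, we take $c_T(x)\ge0$. The absolute difference in (3.1) is then $(1+o(1))c_T(x)|\varphi'(0)|+o(1)$.

It suffices to show, for each $c>c_*$, that the set
$$X=\{x:\Delta(x)\le B,\ \liminf_Tc_T(x)>c\}$$
has no accumulation point. Suppose it has one. Increasing $B$ slightly, we may assume $B>0$.

**Step 2: Choosing two forecasts.** Fix $\varepsilon\in(0,1)$. Take an open interval $J$ of length less than $\ell$ that contains infinitely many points of $X$, and on which $f_0(y-x)\ge f_0(0)/(1+\varepsilon)$ for all $x,y\in J$. Choose $x_1<\dots<x_N$ in $X\cap J$ and write $v_i,\Lambda_i$ for $v_{x_i},\Lambda_{x_i}$. In $L^2(J)$,
$$\|v_i\|^2\le S:=(1+\varepsilon)/f_0(0).$$

Let $\zeta_-$ and $\zeta_+$ be smooth densities compactly supported in $J$, to the left of $x_1$ and to the right of $x_N$ respectively. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge0$, $|\chi''|\le1$ and $\chi(u)=u^2/2$ on $[-1,1]$. For small $\rho>0$, define $b_i$ and $\eta_i\in C_c^\infty(J)$ by
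$$b_i(y)=M\rho^2\chi\Big(\frac{y-x_i}{\rho}\Big),\qquad\eta_i'=b_i-\Big(\int b_i\Big)\zeta_+.$$
Here $\int b_i=O(\rho^3)$. Every signed sum $\sum_i\pm\eta_i$ has zero derivative at each $x_j$, third derivative bounded by $M$, and $C^2$ norm $O(\rho)$. So (S.4) gives, for small $\rho$ and large $T$,
$$\sum_i|\Lambda_j\eta_i|\le B+\varepsilon\qquad\text{for every } j. \tag{S.6}$$

Thus at most $N(B+\varepsilon)/\varepsilon$ ordered pairs have $|\Lambda_j\eta_i|>\varepsilon$. On the other hand, $\|\sum_iv_i\|^2\ge0$ shows that the fraction of pairs with $\langle v_i,v_j\rangle\ge-\varepsilon$ is at least $(\varepsilon-S/(N-1))/(S+\varepsilon)$. Choosing $N$ large, before choosing $\rho$, we obtain a pair $i<j$ with
$$\langle v_i,v_j\rangle\ge-\varepsilon,\qquad|\Lambda_i\eta_j|\le\varepsilon,\qquad|\Lambda_j\eta_i|\le\varepsilon. \tag{S.7}$$
Pass to a subsequence of $T$ along which the pair is fixed.

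**Step 3: Separation.** We use a separating hyperplane, in the spirit of Steinwart et al. (2014). Let $m=(x_i+x_j)/2$. The members of $\mathcal Q_1$ that have mode $m$ and are positive at $x_i$ and $x_j$ form a convex cone. Its image under $f\mapsto(\int v_if,\int v_jf)$ misses the origin, since $V_T$ is single-rooted. So there are $\alpha_i,\alpha_j$ with $\alpha_i^2+\alpha_j^2=1$ such that $w=\alpha_iv_i-\alpha_jv_j$ satisfies $\int wf\ge0$ on the cone.

The indicator of a bounded interval with endpoint $m$ is an almost everywhere limit of members of the cone that are uniformly bounded and supported in one compact set. Therefore $W(y)=\int_y^mw$ is nonnegative for $y\le m$ and nonpositive for $y\ge m$. For $\eta\in C_c^\infty(J)$, integration by parts gives
$$\sqrt T\int W\eta'=\alpha_i\Lambda_i\eta-\alpha_j\Lambda_j\eta. \tag{S.8}$$

Taking $\eta'=\zeta_--\zeta_+$ bounds $\sqrt T\int|W|\zeta_+$ by a constant that does not depend on $\rho$. Now let $k\in\{i,j\}$ and take $\eta=\eta_k$. For small $\rho$, $W$ has one sign on the support of $b_k$, and (S.6) and (S.7) give
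$$\sqrt T\int|W|b_k\le|\alpha_k|B+3\varepsilon. \tag{S.9}$$

Let $\phi_k$ be smooth and supported in $[x_k-\rho,x_k+\rho]$, with $0\le\phi_k\le1$ and $\phi_k(x_k)=1$. Put $H_k=\phi_k|W|$. Taking $\eta'=\phi_k-(\int\phi_k)\zeta_+$ in (S.8) and using (S.5) gives
$$T^{3/14}\int H_k=\alpha_kc_T(x_k)+o(1). \tag{S.10}$$

**Step 4: The bound.** Along a further subsequence $\alpha_k\to a_k$, and (S.10) forces $a_k\ge0$. By (S.7), $\limsup\|w\|^2\le S+\varepsilon$. The functions $W$ are thus equicontinuous on $J$, and (S.9) implies that they tend to zero uniformly on the support of $\phi_k$. Consequently,
$$\limsup\big(\|H_i'\|^2+\|H_j'\|^2\big)\le S+\varepsilon.$$

We have $\int(y-x_k)^2H_k\le(2/M)\int|W|b_k$. Apply Lemma S.5 to each $H_k$ and insert (S.9) and (S.10). The powers of $T$ cancel, leaving
$$\kappa c^{7/2}\Big(\frac M2\Big)^{3/2}\sum_{k\in\{i,j\}}\frac{a_k^{7/2}}{(a_kB+3\varepsilon)^{3/2}}\le\frac{1+\varepsilon}{f_0(0)}+\varepsilon.$$
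Let $\varepsilon\to0$ along a sequence on which the unit vectors $(a_i,a_j)$ converge. The sum has limit inferior at least $B^{-3/2}$. Hence $c\le c_*$, a contradiction. This proves (a).

**Step 5: Attainment.** The Gaussian moment function is single-rooted by Proposition 2.3. For the biweight, a root $x\in\{f>0\}$ must lie at distance less than $\delta$ from the mode of $f$, since otherwise $f'$ would have one sign on $(x-\delta,x+\delta)$ and would not vanish identically there. Then (S.1) applies on that interval. So $(K_\delta*f)'$ has negative derivative at each of its zeros in the interval $\{f>0\}$, and there is at most one such zero.

For either kernel put $\mu_2=\int u^2K$ and $R=\int K'^2$. Integration by parts and Taylor expansion give
$$\lambda_T(x,\eta)=\sqrt{T\delta_T^3}\;\frac{f_\eta'(0)+\frac12\mu_2\delta_T^2f_\eta'''(0)+o(\delta_T^2)}{\sqrt{Rf_\eta(0)}+o(1)},$$
both for fixed $\eta$ and for $\eta=T^{-2/7}\varphi$. Take $\delta_T=hT^{-1/7}$ with $h^{7/2}=2B\sqrt{Rf_0(0)}/(\mu_2M)$. Then $\Delta(x)\le B$, and the absolute difference in (3.1) converges to
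$$(2B/M)^{3/7}\big(R\mu_2^{3/2}f_0(0)\big)^{-2/7}|\varphi'(0)|.$$
For the biweight, $R=15/7$ and $\mu_2=1/7$. For the Gaussian, $R=1/(4\sqrt\pi)$ and $\mu_2=1$. This proves (b). ∎

## S.2 Technical Lemmas

Lemmas S.2 to S.4 use the construction in Step 1 of the proof of Theorem 2.4.

**Lemma S.1.** *Let $\Gamma$ be identifiable or regular on $\mathcal Q_d$, with moment function $V$. Let $(f_s)_{0\le s\le1}$ be a path in $\mathcal Q_d$, continuous in $\mathcal D$, with $\bar V(x,f_s)=0$ for all $s$. If $\Gamma(f_0)=x$, then $\Gamma(f_1)=x$.*

*Proof.* The identifiable case is immediate. In the regular case the set $\{s:\Gamma(f_s)=x\}$ is closed by continuity, and we show that it is open. Otherwise there are $s_n\to s$ with $\Gamma(f_s)=x$ and $x_n=\Gamma(f_{s_n})\ne x$. Then $x_n\to x$, and we may assume that $(x_n-x)/|x_n-x|$ converges to a unit vector $e$.

The class $\mathcal Q_d$ spans $\mathcal D$. Indeed, a small multiple of any test function supported in $\{|y|\le9\}$ is a difference of two members of $G\mathcal K$, and dilation covers the rest. So the distributions
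$$\Delta_n(h)=\frac{\bar V(x_n,h)-\bar V(x,h)}{|x_n-x|}$$
converge to $\nabla_x\bar V(x,h)e$ for every $h\in\mathcal D$. By the Banach–Steinhaus theorem, such convergence also holds along convergent sequences of test functions (Hörmander, 1990, Theorem 2.1.8). Thus $0=\Delta_n(f_{s_n})\to\nabla_x\bar V(x,f_s)e$, which contradicts nonsingularity. ∎

**Lemma S.2.** *$G\mathcal K\subset\mathcal L_d$ and $G\mathcal K_j\subset\mathcal Q_d$.*

*Proof.* For $u\in\mathcal K$, the Hessian of $\log(Gu)$ is negative definite on $\{|y|<10\}$. This gives the first inclusion.

Let $u\in\mathcal K_j$ take the value $s_0$ on $\partial B_j$. Then $u\ge s_0$ on $B_j$, and concavity along rays from $p_j$ gives $u<s_0$ on $D\setminus B_j$. The function $\min(u,s_0)$ is locally concave, including near $\partial B_j$, and hence concave on $D$. So $G\min(u,s_0)$ is log-concave and is maximal exactly on $B_j$.

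It follows that $Gu$ has no critical point in $\{Gu>0\}\setminus B_j$, and that its upper level sets up to level $s_0$ are convex. The higher ones are balls or upper level sets of the strictly concave function $u|_{B_j'}$. The maximizer of that function is nondegenerate and is the only critical point in $B_j$. ∎

**Lemma S.3.** *Let $(\Gamma_n)$ be an approximating sequence. Along a subsequence there are, for $0\le j\le N$, points $x_j=x_{j,n}\to p_j$ and invertible matrices $M_j=M_{j,n}$ such that the maps $A_ju=M_j\bar V_n(x_j,Gu)$ satisfy:*

*(i) $A_j(a\cdot y)=a$ for all $a\in\mathbb R^d$, and $A_ju\to\nabla u(p_j)$ for all $u\in U$;*

*(ii) if $A_ju=0$, and either $u\in\mathcal K$ or $j\ge1$ and $u\in\mathcal K_j$, then $\Gamma_n(Gu)=x_j$.*

*Proof.* Fix $j$. Let $k=\dim U$, let $2R$ be the radius of $O$, and fix a basis of $U$ consisting of vectors of length $R$. For $w\in O$ put
$$\gamma_n(w)=\Gamma_n(G(q_j+w)),\qquad\mu(w)=\operatorname{Mode}(G(q_j+w)).$$
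Let $P_n(w)$ be the orthogonal projection onto $\{u\in U:\bar V_n(\gamma_n(w),Gu)=0\}$. Its rank is at least $k-d$. By Lemma S.1, both $\gamma_n$ and $P_n$ are constant on $O\cap(w+\operatorname{ran}P_n(w))$.

Fix a set $\mathcal T$ of $k+1$ numbers in $(0,1]$. We claim that there are $w_n\to0$ and, for each basis vector $u$, numbers $t_n\in\mathcal T$, such that
$$\gamma_n-\mu\to0\quad\text{at } w_n\text{ and at } w_n+t_nP_n(w_n)u. \tag{S.11}$$
In the identifiable case the convergence is uniform on $O$, so $w_n=0$ works.

In the regular case there are $\varepsilon_n\to0$ such that $Z_n=\{w\in O:|\gamma_n(w)-\mu(w)|>\varepsilon_n\}$ has volume $|Z_n|\to0$. For a basis vector $u$ and $t\in[0,1]$, consider $\Phi_t(w)=w+tP_n(w)u$ on $\{|w|<R\}$. This map takes values in $O$, and it is injective because $P_n(\Phi_t(w))=P_n(w)$.

By continuity and the implicit function theorem, $\gamma_n$ is $C^1$. On each set where $P_n$ has a given rank, it agrees locally with the projection onto the kernel of a fixed set of independent $C^1$ rows. So $\{|w|<R\}$ splits into countably many Borel sets, on each of which $P_n(w)u$ agrees with a $C^1$ vector field $\xi$.

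We now use a fact familiar from displacement interpolation (McCann, 1997): the Jacobian $J_t=\det(I+tD\xi)$ is a polynomial in $t$ of degree at most $k$. Since $J_0=1$, Lagrange interpolation gives $1\le C\sum_{t\in\mathcal T}|J_t|$, with $C$ depending only on $\mathcal T$. Let $S_n$ be the set of $w$ with $\Phi_t(w)\in Z_n$ for every $t\in\mathcal T$. Injectivity and the area formula give
$$|S_n|\le C\sum_{t\in\mathcal T}\int_{S_n}|J_t|\le C(k+1)|Z_n|\to0.$$
Choosing $w_n\to0$ outside $Z_n$ and outside the $k$ sets $S_n$ proves (S.11).

Put $x_j=\gamma_n(w_n)$, so that $x_j\to p_j$. Pass to a subsequence along which $P_n(w_n)\to P$ and each $t_n$ is a constant $t$. Since $\gamma_n$ equals $x_j$ at both points in (S.11), we get $\mu(tPu)=p_j$, and therefore $\nabla(Pu)(p_j)=0$. As $P$ has rank at least $k-d$,
$$\operatorname{ran}P=\{u\in U:\nabla u(p_j)=0\}.$$
For large $n$, the range of $P_n(w_n)$ is thus complementary to the linear functions. The map $a\mapsto\bar V_n(x_j,G\cdot(a\cdot y))$ is then invertible, and we let $M_j$ be its inverse. On $U$, the map $A_j$ gives the coefficients of the projection onto the linear functions along $\operatorname{ran}P_n(w_n)$. This proves (i).

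For $u\in\mathcal K$, part (ii) follows from Lemma S.1 along the segment from $q_j+w_n$ to $u$. For $j\ge1$, part (i) gives coefficients $a_l\to0$ with $A_j(q_j+\sum_la_l\zeta_{jl})=0$. For large $n$ this function lies in $\mathcal K\cap\mathcal K_j$, so Lemma S.1 extends (ii) to $\mathcal K_j$. Taking successive subsequences over $j$ completes the proof. ∎

**Lemma S.4.** *In the setting of Lemma S.3, for all large $n$ we have $A_01=0$ and $V_n(x_0,y)=0$ for almost every $y$ with $2<|y|<10$.*

*Proof.* Let $m=m_n$ be the largest of the numbers $|A_0\psi_j|$ and $|A_0\zeta_{jl}|$. Fix $\varepsilon>0$ so small that $g_i\pm16\varepsilon w$ is concave and at least $2$ on $D$, for every $i$ and every $w\in\{\psi_i,\zeta_{i1},\dots,\zeta_{id}\}$.

Given $\beta>0$, call a smooth function $g$ *admissible* if it is concave and at least $2$ on $D$, and there is an index $i\ge1$ such that

* $g$ is constant on each $B_j$ with $j\ne i$, and
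* $|A_jg|\le\beta$ for every $j\in\{0,\dots,N\}\setminus\{i\}$.

We claim that, for a suitable $\beta$ and all large $n$,
$$|A_0g|\le8\varepsilon m\qquad\text{for every admissible } g. \tag{S.12}$$
The choice of $\beta$ and the threshold for $n$ will not depend on $g$.

Suppose that $|A_0g|>8\varepsilon m$. By (S.2) there is $j\ne i$ with $-A_0g\cdot p_j\ge|A_0g|/2$. Consider
$$u=g-\eta|y-p_j|^2+\sum_lb_l\rho_{jl}+\varepsilon\Big(\psi_j+\sum_la_l\zeta_{jl}\Big),$$
$$\tilde u=g-\eta|y-p_j|^2+\sum_l\tilde b_l\rho_{jl}.$$
Determine $(b,a)$ from the linear equations $A_0u=A_ju=0$, and $\tilde b$ from $A_0\tilde u=0$. By Lemma S.3(i), the coefficient matrices converge to $\operatorname{diag}(E_j,\varepsilon I)$ and $E_j$.

At $\eta=0$ the right-hand sides, and hence the solutions, are $O(\beta)+o(1)$, uniformly in $g$. We fix $\beta$ so small that, for large $n$, both functions are positive on $D$, $\sum_l|a_l|<1$, and $\psi_j+\sum_la_l\zeta_{jl}$ has negative definite Hessian on $B_j'$.

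Still at $\eta=0$, the equation $A_0u=0$ reads $\sum_lb_lA_0\rho_{jl}=e$, where
$$|e+A_0g|\le2\varepsilon m<|A_0g|/4.$$
Hence $e\cdot p_j\ge|A_0g|/4\ge|e|/5$ and $e\ne0$. Since $A_0\rho_{jl}\to e_{jl}$, the choice of the basis and compactness give $b_l>0$ for all $l$, once $n$ is large. The same argument gives $\tilde b_l>0$.

These strict inequalities persist for small $\eta>0$. For such $\eta$ we have $u\in\mathcal K_j$ and $\tilde u\in\mathcal K\cap\mathcal K_j$. Lemma S.3(ii) gives $\Gamma_n(Gu)=x_j$ and $\Gamma_n(G\tilde u)=x_0$. But $A_0$ vanishes on the segment from $\tilde u$ to $u$, which lies in $\mathcal K_j$. Lemma S.1 then gives $x_j=x_0$, which is false for large $n$. This proves (S.12).

Now choose $i$ and $w\in\{\psi_i,\zeta_{i1},\dots,\zeta_{id}\}$ with $|A_0w|=m$. The functions $g_i\pm16\varepsilon w$ belong to a fixed finite subset of $U$ and have zero gradient at every $p_j$ with $j\ne i$. They are therefore admissible for large $n$. Applying (S.12) to both gives $32\varepsilon m\le16\varepsilon m$, so $m=0$. Thus $A_0g=0$ for every admissible $g$.

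Fix a large $n$ with $|A_j3|<\beta$ for all $j$. Let $w\in\mathcal D$ be supported in $\{2<|y|<10\}$, and scale it down until $w-\theta(|y|^2-4)$ is concave. For all small $t\ge0$, the functions
$$3-t\,\theta(|y|^2-4)\qquad\text{and}\qquad3+t\big(w-\theta(|y|^2-4)\big)$$
are admissible. Hence $A_01=0$ and $A_0w=0$. Since $G>0$ on this annulus and $M_0$ is invertible, the lemma follows. ∎

The last lemma is the classical optimality property of the biweight kernel. We include the short proof.

**Lemma S.5.** *If $H\ge0$ is absolutely continuous and compactly supported, then for every $x$,*
$$\kappa\Big(\int H\Big)^{7/2}\le\Big(\int H'^2\Big)\Big(\int(y-x)^2H(y)\,dy\Big)^{3/2}.$$

*Proof.* By translation and scaling we may take $x=0$, $\int H=1$ and $\int y^2H=1/7$. Let $K$ be the biweight kernel, for which $\int K'^2=15/7$. Then
$$\int H'K'=\frac{15}4\int_{-1}^1(1-3y^2)H(y)\,dy\ge\frac{15}4\int_{\mathbb R}(1-3y^2)H(y)\,dy=\frac{15}7.$$
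The Cauchy–Schwarz inequality gives $\int H'^2\ge15/7$, as required. ∎
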